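# SHARP REGRET ASYMPTOTICS FOR WAVELET SHRINKAGE WITH STABLE NOISE AND EXPONENTIAL POWER TAILS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bayesian rules for removing heavy-tailed noise from wavelet coefficients depend on a prior that has to be learned from the data. In this paper, we determine the exact asymptotic cost of this learning step. The $n$ signal coefficients are i.i.d., with an unknown law whose tails are dominated by those of an exponential power distribution of exponent $\beta$. The noise coefficients are i.i.d., with a known symmetric $\alpha$-stable law, $0<\alpha<2$. When $1/\alpha+1/\beta>1$, we prove that the minimax excess of total squared error over the Bayes rule is asymptotic to an explicit constant times $(\log n)^{3/\beta+1/\alpha}$. The lower bound already holds for priors arbitrarily close to the exponential power law. We then build an estimator which attains it without knowing any parameter of the prior. For Laplace tails and Cauchy noise the optimal excess is of order $(\log n)^4$, while that of double thresholding is at least of order $n$.

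## 1 Introduction

Wavelet thresholding in non-Gaussian noise has been studied from both the Bayesian and the minimax viewpoints [1, 2, 7]. In [7], Leporini and Pesquet showed that an exponential power prior with $\beta\le1$, combined with Cauchy noise, yields a Maximum *A Posteriori* (MAP) rule which discards both the small and the very large coefficients. They tuned this double thresholding rule from the data, taking the noise coefficients to be independent. We ask how far any data-driven rule can go in their model.

The coefficients at one resolution level are written

$$Y_k=X_k+Z_k,\qquad k\in\{1,\dots,n\},$$

where all the $X_k$ and $Z_k$ are independent, $X_k$ has an unknown law $G$, and $\mathbb E e^{i\omega Z_k}=e^{-|\gamma\omega|^\alpha}$. The parameters $\alpha\in(0,2)$ and $\gamma>0$ are known, and $\alpha=1$ is the Cauchy case. As in [7], independence is an assumption made in the wavelet domain.

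If $G$ were known, the best rule for squared error would be $\delta_G(y)=\mathbb E[X_1\mid Y_1=y]$. Following Robbins [11], we assess an estimator $\widehat X$, which may be any function of all the data, by its regret:

$$R_n(\widehat X,G)=\mathbb E\|\widehat X-X\|^2-n\,\mathbb E(\delta_G(Y_1)-X_1)^2=\sum_{k=1}^n\mathbb E\big(\widehat X_k-\delta_G(Y_k)\big)^2. \tag{1}$$

For Gaussian noise, polylogarithmic upper bounds on the regret were obtained in [6] and recently sharpened in [3]. In [10], a lower bound of order $(\log n/\log\log n)^2$ was proved for bounded priors in Gaussian noise, and the exact orders were found for Poisson data. Ratio estimators for general observation models were proposed in [9], and exact constants are classical in the estimation of analytic distributions [5]. We know of no earlier determination of the minimax regret for stable noise, even in order of magnitude.

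Let $G_0$ be the law $\mathcal{EPD}(a,\beta)$, with density $g_0(x)\propto e^{-|x/a|^\beta}$. For $M>1$, let

$$\mathcal G_M=\{G:\ G(|x|>t)\le M\,G_0(|x|>t)\ \text{ for all }t\ge0\}.$$

No smoothness or symmetry of $G$ is required. We assume throughout that

$$1/\alpha+1/\beta>1. \tag{2}$$

This covers every $\beta$ when $\alpha\le1$, and every $\alpha<2$ when $\beta\le2$. With $\ell=\frac12\log n$, we show that $\inf_{\widehat X}\sup_{G\in\mathcal G_M}R_n(\widehat X,G)\sim V_n$, where

$$V_n=\frac1{2\pi}\iint_{|x/a|^\beta+|\gamma\omega|^\alpha\le\ell}x^2\,dx\,d\omega=\frac{2a^3}{3\pi\gamma}\,\frac{\Gamma(1+3/\beta)\,\Gamma(1+1/\alpha)}{\Gamma(1+3/\beta+1/\alpha)}\;\ell^{\,3/\beta+1/\alpha}. \tag{3}$$

## 2 Connections between regret and amplitude–frequency localization

The region in (3) has a simple meaning. An oscillation of the prior near the amplitude $x$, at frequency $\omega$, can have size about $e^{-|x/a|^\beta}$. The noise damps it by $e^{-|\gamma\omega|^\alpha}$, and it matters only if the product exceeds $n^{-1/2}=e^{-\ell}$. We shall see that each such oscillation adds $x^2$ to the regret.

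We first fix some notation. Dividing the data by $\gamma$ replaces $a$ by $a/\gamma$ and divides both $R_n$ and $V_n$ by $\gamma^2$, so we take $\gamma=1$ in Sections 2 and 3. Positive constants $c,C$ may depend on $\alpha,a,\beta,M$, and all inequalities are meant for large $n$.

The stable density $p$ is positive, even, and strictly decreasing on $\mathbb R_+$. It satisfies $p(y)\sim c|y|^{-1-\alpha}$ at infinity, and $p'/p$ is bounded [12]. Hence

$$\frac{p(y)}{p(y+z)}\le\min\big\{C(1+|z|)^{1+\alpha},\ 1+C(|z|+|z|^3)\big\}. \tag{4}$$

The density $f=p*G$ of $Y_1$ inherits (4). Put $N=p*(xG)$, so that $\delta_G=N/f$. All moments are bounded on $\mathcal G_M$, and therefore (4) gives

$$cp\le f\le Cp,\qquad|\delta_G|\le C\qquad(G\in\mathcal G_M). \tag{5}$$

Let $\mathcal Fg(\omega)=\int g(y)e^{i\omega y}dy$, and let $\mathcal H$ be the complex space $L^2(dy/p)$. The norm $\|v\|_*=\|\mathcal F^{-1}v\|_{\mathcal H}$ is translation invariant. It is equivalent to the Sobolev norm of order $(1+\alpha)/2\in(\frac12,\frac32)$. We write $\|v\|_{\rm op}$ for the norm of multiplication by $v$ on this Sobolev space. The space is an algebra and interpolates between $L^2$ and $H^2$, so

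$$\|v\|_{\rm op}\le C\|v\|_*\le C\|v\|_{H^2},\qquad\|v\|_{\rm op}\le C\max_{j\le2}\|v^{(j)}\|_\infty,\qquad\|e^v-1\|_{\rm op}\le e^{\|v\|_{\rm op}}-1. \tag{6}$$

Fix a smooth nonincreasing function $\zeta$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Split $|\omega|^\alpha=v_0+v_1$, with $v_0=|\omega|^\alpha\zeta(|\omega|)$. The function $v_0$ belongs to $H^s$ for all $s<\alpha+\frac12$, and $v_1$ is smooth. Thus

$$\|v_0\|_*<\infty,\qquad|v_1^{(j)}(\omega)|\le C(1+|\omega|)^{(\alpha-1)_+}\quad(j=1,2,3). \tag{7}$$

We use the probability density $w(x)\propto e^{-\cosh x}$ as a window, with $w_\sigma=\sigma^{-1}w(\cdot/\sigma)$. It satisfies

$$\int_{|x|>t}(1+|x|)\,w(x)\,dx\le Ce^{-e^t/4},\qquad|(\mathcal Fw)^{(j)}(\eta)|\le Ce^{-|\eta|}\quad(j\le2). \tag{8}$$

The second bound follows by moving the contour to $\operatorname{Im}x=\pm1$. Finally, set

$$\lambda=\log\ell,\qquad L=a\ell^{1/\beta},\qquad\Omega=\ell^{1/\alpha},\qquad\sigma=\lambda\,\Omega^{(\alpha-1)_+}.$$

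Then $V_n$ is a constant multiple of $L^3\Omega$, and

$$\sigma\Omega\ge\lambda\ell,\qquad\sigma\le L\,\ell^{-c}. \tag{9}$$

The last inequality is where (2) is used. We can now state the lower bound.

**Proposition 1** *Assume (2). For $\varepsilon>0$, let $\mathcal N_\varepsilon$ be the set of priors whose density $g$ satisfies $|g/g_0-1|\le\varepsilon$. Then*

$$\inf_{\widehat X}\ \sup_{G\in\mathcal N_\varepsilon}R_n(\widehat X,G)\ge(1-o(1))\,V_n .$$

*Proof.* Fix a small $\rho>0$, on which constants may also depend, and let $h=\sigma\lambda^2=o(L)$. Let $\nu$ index the points $(x_\nu,\omega_\nu)$ of the lattice $h\mathbb Z\times(\pi/h)\mathbb Z$ such that

$$|x_\nu|\ge\rho L,\qquad\omega_\nu\ge\rho\Omega,\qquad|x_\nu/a|^\beta+\omega_\nu^\alpha\le(1-\rho)\ell .$$

There are $O(L\Omega)$ such points. Each lattice cell has area $\pi$ and only positive frequencies occur, so convergence of Riemann sums gives

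$$\lim_{\rho\to0}\ \lim_{n\to\infty}V_n^{-1}\sum_\nu x_\nu^2=1. \tag{10}$$

With $I_\nu=[x_\nu,x_\nu+h)$, define

$$e_\nu(y)=\sqrt{2/h}\,\cos\big(\omega_\nu(y-x_\nu)\big)\,\mathbb I_{I_\nu}(y),\qquad q_\nu(z)=2e^{\omega_\nu^\alpha}\cos(\omega_\nu z)\,w_\sigma(z),\qquad u_\nu=e_\nu*q_\nu .$$

The $e_\nu$ are orthonormal in $L^2(\mathbb R)$ and have zero integral. The $u_\nu$ therefore have zero integral too.

*A family of priors.* We claim that

$$|u_\nu(x)|\le e^{\omega_\nu^\alpha}\int_{I_\nu}w_\sigma(x-y)\,dy\le e^{(1-\rho/2)\ell-|x/a|^\beta}\qquad(x\in\mathbb R).$$

The first inequality holds because $h\to\infty$. If $|x-x_\nu|\le2h$, the second follows from $|x/a|^\beta\le|x_\nu/a|^\beta+\rho\ell/2$. Otherwise $t=\operatorname{dist}(x,I_\nu)/\sigma\ge\lambda^2$. The integral is then at most $Ce^{-e^t/4}$, whereas $|x/a|^\beta\le C\ell t^\beta=o(e^t)$. This proves the claim.

It follows that, if $|\theta_\nu|\le n^{-1/2}$ for all $\nu$, then $g_\theta=g_0+\sum_\nu\theta_\nu u_\nu$ is a probability density with

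$$|g_\theta/g_0-1|\le CL\Omega\,e^{-\rho\ell/2}\to0 .$$

These priors lie in $\mathcal N_\varepsilon$. Their marginal densities satisfy $f_\theta/f_0\to1$ uniformly, and their Bayes rules $\delta_\theta$ are uniformly bounded by (5).

*The effect of the noise.* We next show that, uniformly in $\nu$,

$$\|p*u_\nu-e_\nu\|_2\to0,\qquad\big\|p*\big((x-x_\nu)u_\nu\big)\big\|_2\le Ch,\qquad\int|y-x_\nu|^{1+\alpha}(p*u_\nu)^2\,dy\le Ch^{1+\alpha}. \tag{11}$$

By translation we may take $x_\nu=0$ in this step. We have

$$\mathcal Fq_\nu(\omega)=e^{\omega_\nu^\alpha}\big[\mathcal Fw(\sigma(\omega-\omega_\nu))+\mathcal Fw(\sigma(\omega+\omega_\nu))\big].$$

For $\eta=\omega\pm\omega_\nu$, subadditivity ($\alpha\le1$) or convexity ($\alpha>1$) gives $\omega_\nu^\alpha-|\omega|^\alpha\le1+\sigma|\eta|/2$. By (7), $|v_1'(\omega)|+|v_1''(\omega)|\le C\sigma(1+|\eta|)$. Setting $\mu=e^{-v_1}\mathcal Fq_\nu$, we deduce from (8) that

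$$e^{-|\omega|^\alpha}|(\mathcal Fq_\nu)^{(j)}(\omega)|+|\mu^{(j)}(\omega)|\le C\sigma^j\qquad(j\le2). \tag{12}$$

Now $\mathcal F(p*u_\nu)=e^{-v_0}\mu\,\mathcal Fe_\nu$, and $\mu(\pm\omega_\nu)\to1$. By (12), the factor $e^{-v_0}\mu$ is bounded and tends to $1$ uniformly on the set $\big||\omega|-\omega_\nu\big|\le\lambda/h$. The energy of $\mathcal Fe_\nu$ outside this set is $O(1/\lambda)$, because $|\mathcal Fe_\nu(\omega)|^2\le Ch^{-1}(|\omega|-\omega_\nu)^{-2}$. This gives the first part of (11).

The second part follows from (12), from $\|(\mathcal Fe_\nu)^{(j)}\|_2\le Ch^j$, and from the identity

$$\mathcal F\big(p*(xu_\nu)\big)=-ie^{-|\omega|^\alpha}(\mathcal Fe_\nu\,\mathcal Fq_\nu)' .$$

The same bounds show that $g=\mathcal F^{-1}(\mu\mathcal Fe_\nu)$ satisfies $\|g\|_2\le C$ and $\|y^2g\|_2\le Ch^2$. Since $1/p(y)\le Ch^{1+\alpha}(1+y^4/h^4)$, we get $\|g\|_{\mathcal H}^2\le Ch^{1+\alpha}$. The third part follows, as $\|e^{-v_0}\|_{\rm op}<\infty$.

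*The information bound.* By (4) and dominated convergence, $f_0(y)\sim p(y)$ at infinity. Hence $f_0(x_\nu)/f_0(y)$ tends to $1$ uniformly on $I_\nu$, and is at most $C(1+|y-x_\nu|/L)^{1+\alpha}$ everywhere. Splitting the integral below at the endpoints of $I_\nu$ and using (11), we bound the Fisher information of one observation about $\theta_\nu$:

$$J_\nu(\theta)=\int\frac{(p*u_\nu)^2}{f_\theta}\le\frac{1+o(1)}{f_0(x_\nu)} .$$

Let $\psi_\nu(\theta)=\int\delta_\theta\,e_\nu\sqrt{f_0}$. By (11), the function $f_\theta\,\partial_{\theta_\nu}\delta_\theta=p*(xu_\nu)-\delta_\theta\,(p*u_\nu)$ differs from $x_\nu e_\nu$ by $o(L)$ in $L^2$. Therefore

$$\partial_{\theta_\nu}\psi_\nu=(1+o(1))\,x_\nu\,f_0(x_\nu)^{-1/2}.$$

Both estimates are uniform in $\nu$ and $\theta$.

Draw the $\theta_\nu$ independently from the density $\sqrt n\cos^2(\pi\sqrt n\,t/2)$ on $|t|\le n^{-1/2}$. This density vanishes at the endpoints and has Fisher information $\pi^2n$. We apply the van Trees inequality [4] with the other coordinates of $\theta$ fixed. For every statistic $T$ based on $n-1$ observations, it gives

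$$\mathbb E(T-\psi_\nu)^2\ge\frac{(\mathbb E\,\partial_{\theta_\nu}\psi_\nu)^2}{(n-1)\,\mathbb EJ_\nu+\pi^2n}\ge(1-o(1))\frac{x_\nu^2}n ,$$

where we used $f_0(x_\nu)\to0$.

Finally, write $\widehat X_k=d(Y_k)$, where the function $d$ depends on the other $n-1$ observations. By Bessel's inequality,

$$\mathbb E\int(d-\delta_\theta)^2f_\theta\ge(1-o(1))\sum_\nu\mathbb E\Big(\int d\,e_\nu\sqrt{f_0}-\psi_\nu\Big)^2\ge\frac{1-o(1)}n\sum_\nu x_\nu^2 .$$

Summing over $k$ bounds the average regret from below, and (10) completes the proof. □

Note that the bound comes from amplitudes of order $L$, where almost every observed coefficient is a noise outlier. The leading cost is that of learning how much signal is hidden among the outliers.

We turn to the upper bound. As in [9], we estimate the numerator and denominator of $\delta_G$ by linear statistics, which we combine in the complex function

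$$\Phi=N+i\lambda f .$$

To reach the constant in (3), we let the frequency cut-off vary with the amplitude. Put $\ell_1=\ell(1+\lambda^{-1/2})$, and let $\mathcal B=\lambda^{-2}\mathbb Z\cap[1/\lambda,\sqrt\lambda]$. This grid has at most $\lambda^3$ points. For $b\in\mathcal B$, define

$$L_b=\ell_1^{1/b},\qquad r_b(x)=(\ell_1-|x|^b)_+^{1/\alpha},\qquad A(x,\omega)=(x+i\lambda)\,\zeta\big(|\omega|-r_b(x)\big)\,\mathbb I_{|x|\le L_b},$$

so that $\lambda\le L_b\le e^{2\lambda^2}$. Let

$$c_\eta(\omega)=\frac1{2\pi}\int A(x,\omega)e^{-i\eta x}dx,\qquad m_\eta(\omega)=\mathbb I_{|\eta|\le\Omega}\ \mathcal Fw(\sigma\eta)\,e^{|\omega+\eta|^\alpha-|\omega|^\alpha}.$$

For $s\in\mathbb R$, we define the function $K_b(s)\in\mathcal H$ by

$$\mathcal F[K_b(s)](\omega)=\int c_\eta(\omega)\,m_\eta(\omega)\,e^{i(\omega+\eta)s}\,d\eta . \tag{13}$$

An average of the $K_b(Y_k)$ is thus a linear transform of the sample characteristic function.

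The single parameter $b$ can stand in for both $a$ and $\beta$. Let $b_*$ be the largest grid point not exceeding $\lambda/\log L$. Then $b_*=\beta+O(1/\lambda)$ and $L^{b_*}=\ell(1+O(1/\lambda))$. Consequently,

$$L_{b_*}\sim L,\qquad|x|^{b_*}=|x/a|^\beta+O(\ell/\lambda)\quad\text{uniformly for }|x|\le CL. \tag{14}$$

We write $\|\cdot\|_G$ for the norm of $L^2(dy/f)$. By (5), it is equivalent to that of $\mathcal H$.

**Proposition 2** *Assume (2). Uniformly in $G\in\mathcal G_M$ and $b\in\mathcal B$:*

*(i) $\mathbb E\|K_b(Y_1)\|_G^2\le CL_b^3\Omega$;*

*(ii) $\mathbb E\|K_b(Y_1)\|_G^2\le(1+o(1))V_n$ if $b\ge b_*$;*

*(iii) $\mathbb E|\langle K_b(Y_1),\varphi\rangle_{\mathcal H}|^2\le C\lambda^4L_b^2\,\|\varphi\|_{\mathcal H}^2$ for all $\varphi\in\mathcal H$;*

*(iv) $\|\mathbb EK_b(Y_1)-\Phi\|_{\mathcal H}^2\le1/n$ if $b\le b_*$.*

*Proof.* We begin with bounds on $c_\eta$ and $m_\eta$. Since $r_b$ is monotone on each half-line, the functions $x\mapsto\partial_\omega^jA(x,\omega)$, $j\le2$, have supremum and total variation $O(L_b)$. They vanish for $|\omega|>2\Omega$. With $\kappa(\eta)=\min(L_b^2,L_b/|\eta|)$, integration by parts and (6) give

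$$\max_{j\le2}\|c_\eta^{(j)}\|_\infty+\|c_\eta\|_{\rm op}\le C\kappa(\eta),\qquad\|c_\eta\|_*^2\le C\Omega\,\kappa(\eta)^2. \tag{15}$$

Without changing (13), we may replace the exponent in $m_\eta$ by

$$\Lambda_\eta(\omega)=v_0(\omega+\eta)-v_0(\omega)+\zeta\Big(\frac{|\omega|}{2\Omega}\Big)\big(v_1(\omega+\eta)-v_1(\omega)\big).$$

For $|\eta|\le\Omega$, (6) and (7) give

$$\|\Lambda_\eta\|_{\rm op}\le C\|v_0(\cdot+\eta)-v_0\|_*+C\sigma|\eta|/\lambda .$$

The first term is bounded, does not depend on $n$, and tends to $0$ with $\eta$. By (6) and (8),

$$\|m_\eta\|_{\rm op}\le Ce^{-\sigma|\eta|/2},\qquad\sup_{|\eta|\le1/(\sigma\lambda)}\|m_\eta-1\|_{\rm op}\to0. \tag{16}$$

*Parts (i) and (ii).* Let $K^0(s)$ have Fourier transform $A(s,\omega)e^{i\omega s}$, which amounts to replacing $m_\eta$ by $1$ in (13). It vanishes for $|s|>L_b$. Otherwise it is the function $y\mapsto(s+i\lambda)D_s(y-s)$, where $\mathcal FD_s=\zeta(|\cdot|-r_b(s))$. By Plancherel's formula,

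$$\|D_s\|_2^2\le\frac{r_b(s)+2}\pi,\qquad\|zD_s\|_2+\|z^2D_s\|_2\le C .$$

The second bound in (4), applied to $f$, and the Cauchy–Schwarz inequality now yield

$$\mathbb E\|K^0(Y_1)\|_G^2=\int_{|s|\le L_b}(s^2+\lambda^2)\int D_s(z)^2\frac{f(s)}{f(s+z)}\,dz\,ds\le\int_{|s|\le L_b}(s^2+\lambda^2)\Big(\frac{r_b(s)}\pi+C\sqrt\Omega\Big)ds .$$

This is always $O(L_b^3\Omega)$. If $b\ge b_*$, then $L_b\le L_{b_*}$, and $r_b(s)\le r_{b_*}(s)$ for $|s|\ge1$. By (14), the bound is then at most

$$\frac{1+o(1)}\pi\int s^2\,(\ell-|s/a|^\beta)_+^{1/\alpha}\,ds=(1+o(1))V_n .$$

For the difference $K_b-K^0$, we use $f(s)/f(s+z)\le C/p(z)$, and then Plancherel's formula in $s$ for Hilbert-valued functions:

$$\mathbb E\|(K_b-K^0)(Y_1)\|_G^2\le C\int\Big\|\int c_\eta(m_\eta-1)e^{i\eta s}d\eta\Big\|_*^2ds\le C\Omega\int\kappa(\eta)^2\,\|m_\eta-1\|_{\rm op}^2\,d\eta .$$

Since $\int\kappa^2=4L_b^3$, this is $O(L_b^3\Omega)$. Splitting at $|\eta|=1/(\sigma\lambda)$ also bounds it by $o(L_b^3\Omega)+C\sigma\lambda L_b^2\Omega$. By (9), the latter is $o(V_n)$ when $b\ge b_*$. This proves (i) and (ii).

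*Part (iii).* For $g\in\mathcal H$, the integral $Tg=\int K_b(s)g(s)\,ds$ converges in $\mathcal H$ by (i). Its Fourier transform is $\int c_\eta m_\eta\,\mathcal Fg(\cdot+\eta)\,d\eta$. By (15) and (16),

$$\|T\|\le C\int\kappa(\eta)e^{-|\eta|/2}d\eta\le CL_b\log L_b\le C\lambda^2L_b .$$

By duality,

$$\int|\langle K_b(s),\varphi\rangle_{\mathcal H}|^2\,p(s)\,ds=\sup_{\|g\|_{\mathcal H}\le1}|\langle Tg,\varphi\rangle_{\mathcal H}|^2,$$

and (5) gives (iii).

*Part (iv).* Here $Q$ denotes any factor of the form $e^{C\lambda^2}$. Taking expectations in (13), we find

$$\mathcal F[\Phi-\mathbb EK_b(Y_1)](\omega)=e^{-|\omega|^\alpha}\int d_x(\omega)\,e^{i\omega x}\,dG(x),$$

where, since $w$ is even and has unit mass,

$$d_x(\omega)=\int\big(x'+i\lambda-A(x',\omega)\big)\,w_\sigma(x-x')\,dx'+\int_{|\eta|>\Omega}c_\eta(\omega)\,\mathcal Fw(\sigma\eta)\,e^{i\eta x}d\eta .$$

By (8), (9) and (15), the last integral and its first two $\omega$-derivatives are at most $Qe^{-\lambda\ell}$ in modulus. In particular, $|d_x^{(j)}|\le Q(1+|x|)$ for $j\le2$.

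Let $\ell_2=(\ell+\ell_1)/2$, and suppose that $|x/a|^\beta+|\omega|^\alpha\le\ell_2$. For $|x'-x|\le\sigma\lambda^2$ and $b\le b_*$, (9) and (14) give

$$|x'|^b+|\omega|^\alpha\le1+|x'|^{b_*}+|\omega|^\alpha\le\ell_2+O(\ell/\lambda)\le\ell_1 .$$

Thus $A(x',\cdot)=x'+i\lambda$ near $\omega$, and (8) yields $|d_x^{(j)}(\omega)|\le e^{-2\ell}$ for $j\le2$.

At all other frequencies, $|\omega|^\alpha\ge t:=(\ell_2-|x/a|^\beta)_+$. The $H^2$ norm of $e^{-v_1}$ on this set is at most $C(1+t)^Ce^{-t}$. Using (6) for the multipliers $e^{-v_0}$ and $e^{i\omega x}$, we obtain

$$\|\Phi-\mathbb EK_b(Y_1)\|_{\mathcal H}\le C\int(1+|x|)^2\|e^{-v_1}d_x\|_{H^2}\,dG\le Ce^{-2\ell}+Q\int(1+|x|)^3e^{-(\ell_2-|x/a|^\beta)_+}\,dG .$$

The last integrand increases with $|x|$. Its integral is therefore at most $M$ times its integral under $G_0$, which is at most $Qe^{-\ell_2}$. Since $\ell_2-\ell=\ell/(2\sqrt\lambda)$ is much larger than $\lambda^2$, the whole bound is $o(e^{-\ell})=o(n^{-1/2})$. □

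If $a$ and $\beta$ were known, we could simply use $b=b_*$. We now show that $b$ can be chosen from the data at no asymptotic cost.

## 3 Parameter selection

We use a variant of Lepski's method [8]. The comparisons are made on a small part of the sample and test the bias alone, which preserves the constant.

To estimate $X_k$, remove $Y_k$ from the data and set aside eight disjoint blocks of $n_0=\lfloor n/(16\lambda)\rfloor$ other observations. For $b'<b$ in $\mathcal B$, let $\Delta_j$ be the average of $K_b-K_{b'}$ over block $j$. Call $b$ *accepted* if

$$\min_{1\le j\le4}\operatorname{Re}\langle\Delta_{2j-1},\Delta_{2j}\rangle_{\mathcal H}\ \le\ t_{b'}:=\frac{L_{b'}^3\Omega}{\lambda n}\qquad\text{for every }b'<b\text{ in }\mathcal B .$$

The smallest grid point is always accepted. Let $\widehat b$ be the largest accepted point, and let $\widehat\Phi$ be the average of $K_{\widehat b}$ over the remaining $n_1=n-1-8n_0\sim n$ observations.

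Set $\widehat N=\operatorname{Re}\widehat\Phi$ and $\widehat f=\lambda^{-1}\operatorname{Im}\widehat\Phi$. Where $\widehat f>0$, let $\widehat\delta$ be $\widehat N/\widehat f$ clipped to $[-\sqrt\lambda,\sqrt\lambda]$. Elsewhere let $\widehat\delta=0$. The estimate is $\widehat X^*_k=\widehat\delta(Y_k)$. It is defined for all large $n$ and does not involve $a$, $\beta$ or $M$.

**Proposition 3** *For every $a>0$, every $M>1$ and every $\beta>0$ satisfying (2),*

$$\sup_{G\in\mathcal G_M}R_n(\widehat X^*,G)\ \sim\ \inf_{\widehat X}\ \sup_{G\in\mathcal G_M}R_n(\widehat X,G)\ \sim\ V_n .$$

*Proof.* Since $\mathcal N_{M-1}\subset\mathcal G_M$, Proposition 1 gives the lower bound. All estimates below are uniform over $\mathcal G_M$.

Write $\Phi_b=\mathbb EK_b(Y_1)$, and let $d=\|\Phi_b-\Phi_{b'}\|_{\mathcal H}$. The four inner products in the test of $b$ against $b'$ are independent and have mean $d^2$. Expanding each of them about the means and using Proposition 2 (i) and (iii), we get

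$$\operatorname{Var}\big(\operatorname{Re}\langle\Delta_1,\Delta_2\rangle_{\mathcal H}\big)\le\frac{C\lambda^4L_{b'}^2}{n_0}\Big(d^2+\frac{L_{b'}^3\Omega}{n_0}\Big)\le\frac{C\lambda^8}{L_{b'}\Omega}\;t_{b'}\,(d^2+t_{b'}). \tag{17}$$

We first consider $b<b_*$. If $\widehat b=b$, then the next grid point, which is at most $b_*$, fails its test against some $b'\le b$. For that test, Proposition 2 (iv) gives $d^2\le4/n\le t_{b'}/2$. Failure requires all four products to exceed $t_{b'}$. By (17) and Chebyshev's inequality,

$$\mathbb P(\widehat b=b)\le\lambda^3\Big(\frac{C\lambda^8}{L_b\Omega}\Big)^4,\qquad\text{so that}\qquad\sum_{b<b_*}L_b^3\Omega\ \mathbb P(\widehat b=b)\to0. \tag{18}$$

Next consider $b>b_*$, and put $d_b=\|\Phi_b-\Phi_{b_*}\|_{\mathcal H}$ and $t=t_{b_*}$. Acceptance of $b$ requires one of the four products in its test against $b_*$ to be at most $t$. If $d_b^2\ge2t$, then (17) shows that this has probability at most $C\lambda^8t/(L\Omega d_b^2)$. Hence

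$$\sum_{b>b_*}d_b^2\ \mathbb P(\widehat b=b)\le2t+\frac{C\lambda^{11}t}{L\Omega}=o(V_n/n).$$

Together with Proposition 2 (iv) and (5), this gives $\mathbb E\|\Phi_{\widehat b}-\Phi\|_G^2=o(V_n/n)$.

The index $\widehat b$ is independent of the last $n_1$ observations. By (18) and Proposition 2 (i) and (ii),

$$\mathbb E\|\widehat\Phi-\Phi\|_G^2\le\mathbb E\|\Phi_{\widehat b}-\Phi\|_G^2+\frac1{n_1}\sum_b\mathbb P(\widehat b=b)\,\mathbb E\|K_b(Y_1)\|_G^2\le(1+o(1))\frac{V_n}n. \tag{19}$$

It remains to pass to the ratio. By (5), $|\delta_G|\le\sqrt\lambda$. We claim that

$$f\,|\widehat\delta-\delta_G|\le|\widehat N-N|+\sqrt\lambda\,|\widehat f-f|\le\sqrt{1+1/\lambda}\ |\widehat\Phi-\Phi| .$$

The second inequality is Cauchy–Schwarz. For the first, there are three cases.

- If $\widehat f>0$ and no clipping occurs, then $f(\widehat\delta-\delta_G)=\widehat N-N-\widehat\delta\,(\widehat f-f)$.
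- If the ratio is clipped at $\sqrt\lambda$, then $0\le f(\widehat\delta-\delta_G)\le\widehat N-N-\sqrt\lambda\,(\widehat f-f)$. Clipping at $-\sqrt\lambda$ is symmetric.
- If $\widehat f\le0$, then $\widehat\delta=0$ and $f\le|\widehat f-f|$.

Since $\widehat\delta$ is independent of $Y_k$, it follows that

$$\mathbb E\big(\widehat X_k^*-\delta_G(Y_k)\big)^2=\mathbb E\int(\widehat\delta-\delta_G)^2f\le(1+1/\lambda)\,\mathbb E\|\widehat\Phi-\Phi\|_G^2 .$$

Summing over $k$ and using (19) completes the proof. □

Note that the priors supported in a fixed bounded interval belong to a class $\mathcal G_M$ for every $\beta$. In Cauchy noise, the regret of $\widehat X^*$ on these priors is therefore $O((\log n)^{1+\varepsilon})$ for every $\varepsilon>0$. By the lower bound of [10], such a rate is impossible in Gaussian noise.

## 4 A Cauchy denoising example

We return to the model used for denoising in [7], with a Laplace prior and Cauchy noise. For $\alpha=\beta=1$, formula (3) reads

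$$V_n=\frac{a^3}{96\pi\gamma}\,(\log n)^4 .$$

The MAP rule of [7, Proposition 6] applies soft thresholding below a second threshold and returns $0$ above it. No tuning of the two thresholds brings it close to $V_n$.

**Proposition 4** *Suppose that $\widehat X_k\in\{0,\ Y_k-\chi\operatorname{sign}(Y_k)\}$ for every $k$, where $\chi$ is common to all the coefficients and may depend on the data. Then $R_n(\widehat X,G_0)\ge cn$ for large $n$, with $c>0$ independent of the rule.*

*Proof.* The function $\delta=\delta_{G_0}$ is continuous and bounded. It is positive on $(0,\infty)$, since

$$N(y)=\int_0^\infty x\,\big(p(y-x)-p(y+x)\big)\,g_0(x)\,dx .$$

As $y-\delta(y)\to\infty$, we can find $\tau>0$ and two nondegenerate compact intervals in $(0,\infty)$ with the following properties: $\delta\ge\tau$ on both, and their images under $y\mapsto y-\delta(y)$ are at distance at least $2\tau$.

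Whatever the value of $\chi$, on one of these intervals both $0$ and $y-\chi$ stay at distance at least $\tau$ from $\delta(y)$. By (1), the regret is at least $\tau^2$ times the expectation of the smaller of the numbers of observations in the two intervals. By the law of large numbers, this is at least $cn$. □

The regret of double thresholding can thus be reduced from order at least $n$ to $(1+o(1))\,a^3(\log n)^4/(96\pi\gamma)$, uniformly over $\mathcal G_M$. By Proposition 1, this constant cannot be lowered even if the prior density is known to lie within one percent of the Laplace density.

## 5 Conclusion

We have found the asymptotic minimax regret, with its constant, for i.i.d. wavelet coefficients with exponential power tails observed in independent symmetric stable noise, under the condition $1/\alpha+1/\beta>1$. It is the second moment of an explicit region of the amplitude–frequency plane, and one estimator attains it for all the prior parameters in this range. The construction is asymptotic, with remainders that decay very slowly, and we make no claim for moderate sample sizes. Unknown noise parameters, dependent noise coefficients and the range $1/\alpha+1/\beta\le1$ are not treated here.
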